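\documentclass[11pt]{article}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\hid}{\textup{\textsc{Hidden-ID}}}
\newcommand{\han}{\textup{\textsc{Hidden-AN}}}
\newcommand{\clique}{\textup{\textsc{Clique}}}

\title{A Short Hardness Proof for Consistent Subelections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janeczko, Lang, Lisowski, and Szufa proved that it is NP-complete to decide
whether a given number of voters rank a given number of candidates identically.
We give a short proof of their theorem, directly from \clique. Each vertex
becomes a voter, each edge becomes a pair of adjacent candidates that only its
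two endpoints swap, and the election contains nothing else. Adding the reversed
votes yields their companion theorem on antagonism. The construction also shows
that the identity problem is NP-complete for single-peaked elections, and that
both problems are W[1]-hard with respect to the number of voters to be selected.
\end{abstract}

\section{Introduction}

Voters who rank many candidates rarely submit the same ranking. Still, a large
group of them may agree completely once some candidates are set aside.
\citet{JLLS24} proposed to search for such groups as a way of learning about an
electorate. Two of the patterns they consider are hard to find:
\begin{description}
  \item[Identity:] The chosen voters share one ranking of the chosen candidates.
  \item[Antagonism:] The chosen voters form two camps of equal size, with
  mutually reverse rankings of the chosen candidates.
\end{description}
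The difficulty lies in a trade-off: By giving up some voters we can keep more
candidates. A small election shows how this trade-off encodes a graph.

\begin{example}\label{ex:running}
Six voters rank four pairs of candidates. They agree on the order of the pairs,
but not on the order within them (the swapped pairs are underlined):
\begin{align*}
v_1&:\ \underline{b_1\succ a_1}\succ\underline{b_2\succ a_2}\succ a_3\succ b_3\succ a_4\succ b_4\\
v_2&:\ \underline{b_1\succ a_1}\succ a_2\succ b_2\succ\underline{b_3\succ a_3}\succ a_4\succ b_4\\
v_3&:\ a_1\succ b_1\succ\underline{b_2\succ a_2}\succ\underline{b_3\succ a_3}\succ\underline{b_4\succ a_4}\\
v_4&:\ a_1\succ b_1\succ a_2\succ b_2\succ a_3\succ b_3\succ\underline{b_4\succ a_4}\\
v_5,v_6&:\ a_1\succ b_1\succ a_2\succ b_2\succ a_3\succ b_3\succ a_4\succ b_4
\end{align*}
Each pair is swapped by two voters, so we may view it as an edge between them.
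Removing both voters ends the dispute over that pair. Since $v_1,v_2,v_3$ form a
triangle, removing them ends three disputes, and the remaining voters agree on
the seven candidates other than $b_4$.
\end{example}

\paragraph{Our Contribution.}
We turn this example into a proof that finding an identity of a given size is
NP-complete (Theorem~\ref{thm:id}), and we deduce the same for antagonism
(Theorem~\ref{thm:an}). These are Theorems~3 and~9 in the arXiv version of
\citet{JLLS24}. The only outside fact that the two proofs use is the NP-hardness
of \clique.

A reduction to the identity problem has to cope with the fact that the common
ranking is not prescribed, so voters might agree in an unintended way. Our
construction needs no device to prevent this. Only two voters swap any given
pair, so three or more voters can agree on it only if none of them swaps it.
Hence there are no auxiliary voters or candidates, and one count proves both
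directions of the reduction.

Some stronger statements follow with little extra work
(Corollaries~\ref{cor:id} and~\ref{cor:an}). The identity problem is hard for
elections that are both single-peaked and group-separable, and the antagonism
problem is hard for group-separable ones. In these domains, the respective
problems are also W[1]-hard for the number of selected voters, and for the
number of discarded voters.

\paragraph{Related Literature.}
\citet{JLLS24} reduce from \textsc{3-SAT}. A formula with $p$ variables and $q$
clauses receives $5q$ further variables and is encoded by $2p+10q$ candidates.
Then $4q+2$ ``main'' voters force the chosen candidates to describe a valuation,
while $3q$ clause voters, of three kinds, select one true literal per clause.
For antagonism, this construction is extended and analyzed again. Their main
voters already rank consecutive pairs of candidates and differ only within the
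pairs; we keep that ingredient alone. Elections of this shape are also studied,
in connection with swap distance, by \citet{FJKPSS26}.

The identity problem is the special case, with no ties within a row, of the
\emph{order-preserving submatrix} problem, which \citet{BCKY03} showed to be
NP-complete. Their argument, which we describe from memory, is short as well,
but it differs from ours in two ways. First, it starts from the balanced
biclique problem, whose hardness takes a separate reduction from \clique{}
\citep{Joh87}. Second, it gives all non-edges the same matrix entry and uses
these ties to exclude solutions, so it does not produce an election. Breaking
the ties by a fixed order of columns is not enough: The edgeless graph would
then give an election in which everyone agrees.

The counting idea that we use is classical: Discard $k$ vertices and ask for
$\binom{k}{2}$ edges that avoid all the remaining ones. It underlies the
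reductions of \citet{Joh87} and \citet{KF87}. The closest construction in voting
that we know of is that of \citet[Lemma~4]{DMN15} for approval-based committee
selection with outliers, where vertices are voters, edges are candidates, and
the outliers form a clique. What we add is the observation that, with edges
represented by swapped pairs, the same count measures agreement on an unknown
ranking. Finally, \citet{FSS22} reduce \clique{} to testing whether one election
is isomorphic to a subelection of another. The election sought in their
reduction is neither an identity nor an antagonism.

\section{Consistent Subelections}

We follow the terminology of \citet{JLLS24}.

\paragraph{Elections and Subelections.}
In an \emph{election} $E=(C,V)$, each voter $v\in V$ has a strict linear order
$\succ_v$ on the candidate set $C$. A \emph{subelection} $(C',V')$ keeps the
voters in $V'\subseteq V$ and restricts their orders to $C'\subseteq C$.

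\paragraph{Identity and Antagonism.}
An election is an \emph{identity} if all its voters have the same order. It is
an \emph{antagonism} if its voters can be split into two halves of equal size so
that each order in one half is the reverse of each order in the other. In
particular, each half of an antagonism is an identity.

\paragraph{Structured Elections.}
The next two notions appear only in the corollaries. An election is
\emph{single-peaked} if the candidates can be placed on an axis so that each
prefix of each vote is an interval of the axis. It is \emph{group-separable} if
each set of at least two candidates can be split into two nonempty parts such
that every voter ranks one of the parts entirely above the other.

\paragraph{Cliques.}
In \clique{} we are given a simple graph $G$ and an integer $k$, and we ask
whether $G$ has $k$ pairwise adjacent vertices. This problem is NP-complete
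\citep{Kar72}. For the corollaries, we also use its W[1]-hardness for the
parameter $k$, which holds even on regular graphs \citep[Chapter~13]{CFK15}.
Writing $n$ for the number of vertices, we always assume that $3\le k\le n-3$
and that $G$ has an edge. All other instances are trivial or can be decided by
trying $O(n^2)$ vertex sets.

\section{Hardness of Finding Consistent Subelections}

We first treat identity, and then reuse the same election for antagonism.

\subsection{Hidden Identity}

\begin{quote}
\hid:\\
\textit{Input:} An election $E$ and integers $m',n'\in\mathbb{N}$.\\
\textit{Question:} Does $E$ have an identity subelection with at least $m'$
candidates and at least $n'$ voters?
\end{quote}

\begin{theorem}\label{thm:id}
\hid{} is NP-complete.
\end{theorem}

\begin{proof}
The subelection is a certificate, so the problem is in NP. Let $(G,k)$ be an
instance of \clique{} with vertex set $V$, where $|V|=n$, and with edges
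$e_1,\dots,e_t$. We form an election $E_G$ whose voters are the vertices, and
which has two candidates, $a_j$ and $b_j$, for each edge $e_j$. The vote of $v$
is obtained from
\[
  a_1\succ b_1\succ a_2\succ b_2\succ\dots\succ a_t\succ b_t
\]
by swapping $a_j$ with $b_j$ for every $j$ such that $v\in e_j$. We set
$m'=t+\binom{k}{2}$ and $n'=n-k$. This takes polynomial time.

Suppose that we discard a set $K\subseteq V$ and at least three voters remain.
They agree on any two candidates with different indices. They agree on $a_j$
versus $b_j$ exactly when $e_j\subseteq K$. Indeed, if $e_j\subseteq K$, then no
remaining voter swaps this pair. Otherwise some remaining voter swaps it, and
some other does not, because $e_j$ has only two endpoints. Thus a largest
identity with voter set $V\setminus K$ takes both candidates of each edge inside
$K$ and one candidate of every other edge. Its number of candidates is
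\begin{equation}\label{eq:count}
  t+t(K),\qquad\text{where $t(K)$ is the number of edges inside $K$.}
\end{equation}

Removing voters preserves identity, so it suffices to look for solutions with
exactly $n-k\ge 3$ voters. By~\eqref{eq:count}, there is one if and only if some
set $K$ of $k$ vertices has $t(K)\ge\binom{k}{2}$, that is, if and only if $G$
has a clique of size $k$.
\end{proof}

\begin{example}
The election in Example~\ref{ex:running} is $E_G$ for the graph on
$v_1,\dots,v_6$ with edges $v_1v_2$, $v_1v_3$, $v_2v_3$, and $v_3v_4$. For $k=3$
we ask for $4+3=7$ candidates and three voters. The graph has just one triangle,
so $\{v_4,v_5,v_6\}$ is the only set of three voters that works.
\end{example}

\citet{JLLS24} leave structured domains for future study, and they give an XP
algorithm for the parameter $n'$. The election $E_G$ shows that
single-peakedness does not make \hid{} easier, and that there is no FPT
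algorithm for $n'$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{corollary}\label{cor:id}
For elections that are both single-peaked and group-separable, \hid{} is
NP-complete, W[1]-hard for the parameter $|V|-n'$, and W[1]-hard for the
parameter $n'$.
\end{corollary}

\begin{proof}
Each prefix of a vote in $E_G$ consists of the first few pairs and at most one
member of the next pair, so it is an interval of the axis
$a_t,\dots,a_1,b_1,\dots,b_t$. For group-separability, take a set of at least
two candidates. If it equals $\{a_j,b_j\}$ for some $j$, split it into
singletons. Otherwise, split off its members with the smallest index.

The reduction above has $|V|-n'=k$, which gives the first two claims. For the
last one, let $G$ be $d$-regular. A set $V'$ of $k$ vertices meets $dk-t(V')$
edges. By~\eqref{eq:count}, applied to $K=V\setminus V'$, a largest identity
with voter set $V'$ has $2t-dk+t(V')$ candidates. So, for $n'=k$ and
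$m'=2t-dk+\binom{k}{2}$, a solution exists if and only if $G$ has a clique of
size $k$.
\end{proof}

\subsection{Hidden Antagonism}

\begin{quote}
\han:\\
\textit{Input:} An election $E$ and integers $m',n'\in\mathbb{N}$.\\
\textit{Question:} Does $E$ have an antagonism subelection with at least $m'$
candidates and at least $n'$ voters?
\end{quote}

\begin{theorem}\label{thm:an}
\han{} is NP-complete.
\end{theorem}

\begin{proof}
The subelection and its two halves form a certificate, so the problem is in NP.
Let $E_G^*$ be $E_G$ together with a reversed copy of each voter. We show that,
for all $m'\ge3$ and $n'\ge1$, the instance $(E_G,m',n')$ of \hid{} is
equivalent to the instance $(E_G^*,m',2n')$ of \han. This suffices, as the
instances built for Theorem~\ref{thm:id} meet both bounds.

A solution to the former, together with the reversed copies of its voters, is a
solution to the latter. Conversely, take a solution to the latter. It has at
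least three candidates, so it contains some $x\in\{a_i,b_i\}$ and
$y\in\{a_j,b_j\}$ with $i<j$. One of its halves prefers $x$ to $y$. No reversed
copy does so, and hence this half is an identity subelection of $E_G$. It has at
least $m'$ candidates and at least $n'$ voters.
\end{proof}

\begin{corollary}\label{cor:an}
For group-separable elections, \han{} is NP-complete, W[1]-hard for the
parameter $|V|-n'$, and W[1]-hard for the parameter $n'$.
\end{corollary}

\begin{proof}
A split that works for a vote also works for its reverse, so $E_G^*$ is
group-separable. Both reductions used for Corollary~\ref{cor:id} have
$m'\ge\binom{k}{2}\ge3$ (for the second one, note that $2t=dn\ge dk$). Thus the
equivalence above applies to them, and it doubles each of the two parameters.
\end{proof}

\section{Summary and Future Work}

We derived the hardness of finding identities and antagonisms from a single
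count: In $E_G$, as long as three voters remain, discarding a set of voters
gains one candidate for each edge inside that set. Our argument does not address
the parameter $m'$, since the required number of candidates grows with the
graph. Nor does it cover single-crossing elections, or antagonism in
single-peaked elections. These cases need different arguments.

\begin{thebibliography}{9}

\bibitem[Ben-Dor et~al.(2003)]{BCKY03}
A.~Ben-Dor, B.~Chor, R.~Karp, and Z.~Yakhini.
Discovering local structure in gene expression data: The order-preserving
submatrix problem.
\emph{Journal of Computational Biology}, 10(3--4):373--384, 2003.

\bibitem[Cygan et~al.(2015)]{CFK15}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk,
M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}. Springer, 2015.

\bibitem[Dey et~al.(2015)]{DMN15}
P.~Dey, N.~Misra, and Y.~Narahari.
On choosing committees based on approval votes in the presence of outliers.
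arXiv:1511.04190, 2015.

\bibitem[Faliszewski et~al.(2022)]{FSS22}
P.~Faliszewski, K.~Sornat, and S.~Szufa.
The complexity of subelection isomorphism problems.
In \emph{Proceedings of AAAI}, 2022. arXiv:2105.11923.

\bibitem[Faliszewski et~al.(2026)]{FJKPSS26}
P.~Faliszewski, J.~Jabrocki, S.~Ka\'zmierowski, K.~Pek\'arkov\'a,
\v{S}.~Schierreich, and I.~Schlotter.
Nearly group-separable elections. arXiv:2609.33535, 2026.

\bibitem[Janeczko et~al.(2024)]{JLLS24}
{\L}.~Janeczko, J.~Lang, G.~Lisowski, and S.~Szufa.
Discovering consistent subelections. arXiv:2407.18767, 2024.

\bibitem[Johnson(1987)]{Joh87}
D.~S. Johnson.
The NP-completeness column: An ongoing guide.
\emph{Journal of Algorithms}, 8(3):438--448, 1987.

\bibitem[Karp(1972)]{Kar72}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem[Kuo and Fuchs(1987)]{KF87}
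S.-Y. Kuo and W.~K. Fuchs.
Efficient spare allocation for reconfigurable arrays.
\emph{IEEE Design \& Test of Computers}, 4(1):24--31, 1987.

\end{thebibliography}

\end{document}
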